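# SHARP CONVERGENCE RATES FOR $P_0$ NONLINEAR COMPLEMENTARITY PROBLEMS WITH SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Qi and Sun obtained global linear convergence and, with another choice of a parameter, superlinear convergence for a noninterior point algorithm. Both results need a nonsingularity assumption. We determine what is attainable without it, for a continuously differentiable $P_0$-function in $n$ variables whose complementarity problem has a nonempty bounded solution set. Singularity is measured by an integer $d\le n$, the defect. One algorithm, which is not told $d$, reaches residual $\varepsilon$ in $O(\log^n(1/\varepsilon))$ and in $o(\log^{d+1}(1/\varepsilon))$ evaluations. If $d\ge1$ and the Jacobian is locally Hölder continuous, $O(\log^d(1/\varepsilon))$ evaluations suffice, so the residual converges globally and R-linearly when $d=1$. For $d=0$ convergence is superlinear. No deterministic method using local information has a better exponent in these bounds. The constants in the upper bounds depend on the problem.

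## 1. INTRODUCTION

Let $f:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for an $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{1}$$

Its solution set $\mathcal S$ is the zero set of the residual $r(x):=\|\min\{x,f(x)\}\|$. We assume that $f$ is a $P_0$-function: whenever $x\ne x'$, some index $i$ satisfies $x_i\neq x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$.

Building on Hotta and Yoshise [13], Qi and Sun [20] analysed a smoothing method with a parameter $t$. For $t=0$ it converges globally and linearly, provided that the inverses of its Newton matrices are bounded. For $t\in(0,1)$ it has Q-order $1+t$ at a nonsingular, strictly complementary solution. Linear and quadratic rates were also obtained in [1, 2], and strict complementarity was removed in [21], again under nonsingularity assumptions.

Results that permit singular solutions use other structure. Monotonicity and an error bound are used in [6, 16], conic programming structure in [5], and analyticity at an isolated corank-one root in [15]. We know of no published rate for general smooth $P_0$-functions without a regularity assumption.

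We attach to the NCP its *defect* $d$. At a solution, this is the least number of variables that must be frozen to make the remaining problem regular in Robinson's sense, and $d$ is the maximum over all solutions. Put $L:=\log(1/\varepsilon)$. If $\mathcal S$ is nonempty and bounded, our algorithm reaches $r\le\varepsilon$ within the following numbers of evaluations of $(f,f')$.

| defect | $f'$ continuous | $f'$ locally Hölder |
|---|---|---|
| $d=0$ | $o(L)$ | $O(\log L)$ |
| $1\le d<n$ | $o(L^{d+1})$ | $O(L^d)$ |
| $d=n$ | $O(L^n)$ | $O(L^n)$ |

Thus a Hölder Jacobian gives global R-linear convergence at defect one, without monotonicity, isolated solutions, strict complementarity or an error bound. The hypothesis under which [20] proves a linear rate gives the rates in the first row.

We also prove that every entry except $O(\log L)$, which we do not examine, is optimal among deterministic local methods. Each lower bound is attained by one fixed function along a sequence $\varepsilon\to0$. Hence, for Hölder Jacobians, linear convergence can be guaranteed on all problems of defect $d$ exactly when $d\le1$. For merely continuous Jacobians and $n\geq2$, it can be guaranteed exactly when $d=0$.

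The algorithm uses Tikhonov regularization [9] in place of smoothing, and its components have a history. Nested bisection has been applied to Tarski fixed points, contractions and roots of coordinatewise monotone maps; see [11, 12] and their references. The inner iteration is Josephy's Newton method [14], analysed through strong regularity [23]. The interleaving of countably many processes is Levin's device [17]. Our lower bound borrows from the Tarski lower bounds [7, 3, 18] the idea of hiding each comparison of an outer search at the solution of an inner search. Our contribution is the dependence on the defect and on smoothness, and the realization of the hard searches inside a single differentiable $P_0$-function.

The results count evaluations in exact arithmetic. Interleaving makes the constants very large, and we make no claim of practical efficiency.

Section 2 describes the algorithm. Global convergence is proved in Section 3, the linear rate and the bounds involving $d$ in Section 4, and superlinear convergence in Section 5. Section 6 contains the lower bounds.

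We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, $N:=\{1,\dots,n\}$, and $f^\mu(x):=f(x)+\mu x$. A continuously differentiable map on $\Re^n$ is a $P_0$-function if and only if all principal minors of its Jacobian are nonnegative everywhere [19]. In that case $f'(x)+\mu I$ is a $P$-matrix for $\mu>0$. A linear complementarity problem (LCP) with a $P$-matrix has exactly one solution [4].

**Lemma 1.** *Let the $P_0$-function $f$ have Lipschitz constant $\Lambda\ge1$ on a box. Let $0<\mu\le1/(2\Lambda)$ and $\theta:=\mu^{2n}$. For distinct $x,x'$ in the box there is an index $i$ with*

$$|x_i-x_i'|\ge\theta\|x-x'\|,\qquad \operatorname{sgn}(x_i-x_i')\,\big(f^\mu_i(x)-f_i^\mu(x')\big)\ge\theta\|x-x'\|.$$

*Proof.* Number the components of $\Delta:=x-x'$ so that $|\Delta_1|\ge\dots\ge|\Delta_n|$. Let $m$ be the first index with $m=n$ or $|\Delta_{m+1}|\le\mu^2|\Delta_m|$. Then $|\Delta_m|\ge\mu^{2n-2}\|\Delta\|$.

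Let $x''$ agree with $x$ in the first $m$ coordinates and with $x'$ in the others. Some $i\le m$ satisfies $\Delta_i(f_i(x'')-f_i(x'))\ge0$. Also $|f_i(x)-f_i(x'')|\le\Lambda\mu^2|\Delta_m|\le\mu|\Delta_i|/2$. Hence

$$\operatorname{sgn}(\Delta_i)(f_i^\mu(x)-f_i^\mu(x'))\ge\mu|\Delta_i|/2\ge\theta\|\Delta\|.\qquad\square$$

## 2. THE ALGORITHM

**Assumption 1.** *$f$ is a continuously differentiable $P_0$-function, and $\mathcal S$ is nonempty and bounded.*

The standing Assumption 2 of [20] implies this, by Theorem 1 and Lemma 5 there.

**Lemma 2** ([8, 9, 22]; see also [10, Section 3.6]). *Suppose that Assumption 1 holds.*

(i) *For each $\mu>0$ the NCP for $f^\mu$ has a unique solution $x(\mu)$, and $\operatorname{dist}(x(\mu),\mathcal S)\to0$ as $\mu\downarrow0$.*

(ii) *$\mathcal S$ is connected, and $r(x^k)\to0$ implies $\operatorname{dist}(x^k,\mathcal S)\to0$.*

For $x^*\in\mathcal S$ put $M:=f'(x^*)$ and

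$$I:=\{i:x_i^*>0\},\qquad J:=\{i:x_i^*=f_i(x^*)=0\},\qquad K:=\{i:f_i(x^*)>0\}.$$

Call $R\subset N$ *regular at $x^*$* if

$$\det M_{SS}>0\quad\text{whenever}\quad I\cap R\subset S\subset(I\cup J)\cap R.$$

The empty determinant is $1$, so $R=\emptyset$ is regular. The *defect of $x^*$* is the least value of $n-|R|$ over regular $R$. The defect $d$ of the problem is the largest defect of a solution.

Defect zero is the R-regularity condition of [20]. If $J=\emptyset$, the defect of $x^*$ is the algebraic multiplicity of the eigenvalue $0$ of $M_{II}$. Indeed, the coefficients of the characteristic polynomial are, up to sign, sums of nonnegative principal minors.

For $S\subset N$ let $G_S(x)$ have components $f_i(x)$ for $i\in S$ and $x_i$ for $i\notin S$. Put $S(x):=\{i:f_i(x)\le x_i\}$, so that $r(x)=\|G_{S(x)}(x)\|$. For $x$ near $x^*$ and $S=S(x)$, we have $I\subset S\subset I\cup J$, $G_S(x^*)=0$ and $\det G_S'(x^*)=\det M_{SS}$. Consequently, if $x^*$ has defect zero, then

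$$\|x-x^*\|\le Cr(x)\quad\text{near }x^*. \tag{2}$$

In that case $\mathcal S=\{x^*\}$ by Lemma 2(ii).

**Procedure 1.** The data are an integer $j\ge1$, a rational vector $p\ge0$, a nonempty set $D\subset N$, and $\mu\in\{1/2,1/4,\dots\}$. Renumber so that $D=\{1,\dots,d'\}$, and put

$$R:=N\setminus D,\qquad \nu:=(6n^2+1)\log_2(1/\mu),\qquad B_i:=[\max\{0,p_i-2^{-j}\},\,p_i+2^{-j}]\quad(i\in D).$$

Write $x=(t,v)$ with $t=x_D$ and $v=x_R$. The *Newton step at $t$* sends $v$ to the unique solution $v^+$ of the LCP

$$v^+\ge0,\qquad w:=f_R^\mu(t,v)+(f'_{RR}(t,v)+\mu I)(v^+-v)\ge0,\qquad w^Tv^+=0. \tag{3}$$

For $1\le m\le d'$ and given values $\tau$ of $x_{m+1},\dots,x_{d'}$, the routine $\mathrm{Level}(m,\tau)$ sets $[a,b]:=B_m$ and does the following for $\ell=1,\dots,\nu$.

(a) Put $s:=(a+b)/2$. If $m>1$, let $\tilde x:=\mathrm{Level}(m-1,(s,\tau))$. If $m=1$, let $\tilde x:=(s,\tau,v)$, where $v$ is computed by Newton steps at $t=(s,\tau)$. These start from $p_R$ if $\ell=1$, and from the preceding $v$ otherwise. They stop after a step of length at most $2^{-2\nu}$, or after $2\nu$ steps. None are taken if $R=\emptyset$.

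(b) Evaluate $f(\tilde x)$. If $f_m^\mu(\tilde x)\ge0$, set $b:=s$. Otherwise set $a:=s$.

The routine returns its last $\tilde x$. The output of the procedure is that of $\mathrm{Level}(d')$.

We use two kinds of *processes*, each of which makes an infinite sequence of evaluations.

- For each $(j,p,D)$, a bisection process calls Procedure 1 with $\mu=\mu_s:=2^{-2^s}$ for $s=1,2,\dots$.
- For each $S\subset N$ and rational $p\in\Re^n$, a Newton process applies Newton's method to $G_S(x)=0$ from $p$. It repeats the current point if the Jacobian is singular.

Fix an enumeration $\mathcal P_1,\mathcal P_2,\dots$ of these processes.

**Algorithm 1.** *Step 0. Choose any $x^1\in\Re^n$ and set $k:=1$.*

*Step 1. Stop if $r(x^k)=0$.*

*Step 2. With $S:=S(x^k)$, let $\hat x^k:=x^k-G_S'(x^k)^{-1}G_S(x^k)$. If the matrix is singular, let $\hat x^k:=x^k$.*

*Step 3. Write $k=2^{i-1}(2l-1)$. Advance $\mathcal P_i$ through its $l$th evaluation, and let $\check x^k$ be the point evaluated.*

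*Step 4. Let $x^{k+1}$ be a point of least residual among $x^k,\hat x^k,\check x^k$. Increase $k$ by one and return to Step 1.*

*Remark 1.* Every call of Procedure 1 terminates, so the algorithm is well defined. An iteration costs two evaluations of $(f,f')$, and $\mathcal P_i$ advances once in every $2^i$ iterations. No constant of the problem is an input.

We assume below that the algorithm does not stop, since otherwise it has found a solution. Let $\mathcal N(\varepsilon)$ be the number of evaluations up to and including the first one at a point with $r\le\varepsilon$.

## 3. GLOBAL CONVERGENCE

The following lemma is a parametric form of the results of [23, 14].

**Lemma 3.** *Suppose that Assumption 1 holds and that $R\neq\emptyset$ is regular at $x^*$. Put $D:=N\setminus R$. There are $\rho\in(0,1/2]$, $\rho'>0$, $C\ge1$ and a nondecreasing function $\varpi:[0,\rho]\to[0,1/2]$ with $\varpi(0+)=0$ such that the following holds for $0<\mu\le\rho'$ and $\|t-x_D^*\|\le\rho'$. The NCP for $f_R^\mu(t,\cdot)$ has a solution $X(t)$ with*

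$$\|X(t)-x_R^*\|\le C(\|t-x_D^*\|+\mu),\qquad\|X(t)-X(t')\|\le C\|t-t'\|, \tag{4}$$

*and the Newton step satisfies*

$$\|v^+-X(t)\|\le\varpi(\|v-X(t)\|)\,\|v-X(t)\|\quad\text{if }\|v-X(t)\|\le\rho. \tag{5}$$

*If $f'$ is $\alpha$-Hölder near $x^*$, one can take $\varpi(u)=u^{\alpha/2}$.*

*Proof.* In this proof $I,J,K$ denote their intersections with $R$. Consider the mixed problem

$$w=Av+q,\qquad w_I=0,\qquad v_K=0,\qquad v_J\ge0,\qquad w_J\ge0,\qquad v_J^Tw_J=0.$$

For $A$ near $M_{RR}$, the block $A_{II}$ is nonsingular and its Schur complement on $J$ is a $P$-matrix. So there is a unique solution $\sigma(A,q)$, continuous and piecewise linear in $q$. Its pieces are given by the matrices $A_{SS}^{-1}$ with $I\subset S\subset I\cup J$. It therefore has a Lipschitz constant $c_0$ in $q$ that is independent of $A$.

The map $v\mapsto\sigma(M_{RR},f_R^\mu(t,v)-M_{RR}v)$ fixes $x_R^*$ when $(t,\mu)=(x_D^*,0)$. Near that point it is Lipschitz in $(t,\mu)$ and has Lipschitz constant $1/2$ in $v$. The contraction principle gives a fixed point $X=X(t)$ satisfying (4). For small $\rho'$ we have $X_I>0$ and $f_K^\mu(t,X)>0$, so $X$ solves the NCP.

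Let $A:=f'_{RR}(t,v)+\mu I$ and $\tilde v:=\sigma(A,f^\mu_R(t,v)-Av)$. Since $X=\sigma(A,f_R^\mu(t,X)-AX)$,

$$\|\tilde v-X\|\le c_0\|f_R(t,v)-f_R(t,X)-f'_{RR}(t,v)(v-X)\|.$$

For small $\rho,\rho'$, the vector $\tilde v_I$ and the corresponding $w_K$ are positive. Then $\tilde v$ solves (3), so $\tilde v=v^+$. Uniform continuity, or Hölder continuity, of $f'$ gives (5) after $\rho$ is decreased. $\square$

**Proposition 1.** *Suppose that Assumption 1 holds and that $R\ne N$ is regular at $x^*\in\mathcal S$. Put $D:=N\setminus R$ and $d':=|D|$. There are $j$, $p$ and a neighbourhood $U$ of $x^*$ such that Procedure 1 has the following properties for all small $\mu$.*

(i) *It uses $o(\nu^{d'+1})$ evaluations. It uses $O(\nu^{d'})$ evaluations if $R=\emptyset$ or $f'$ is Hölder near $x^*$.*

(ii) *If $x(\mu)\in U$, its output lies within $\mu$ of $x(\mu)$.*

*Proof.* Take $j$ large and a rational $p\ge0$ with $\|p-x^*\|\le2^{-j-1}$. Let $U$ be the open ball of radius $2^{-j-1}$ about $x^*$, and put $B:=\prod_{i\in D}B_i$. Then $\|t-x_D^*\|\le2^{1-j}$ on $B$, and $x(\mu)\in U$ implies $x(\mu)_D\in B$.

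For $t\in B$ let $Z_0(t):=(t,X(t))$, or $Z_0(t):=t$ if $R=\emptyset$. For large $j$ and small $\mu$, all these points lie within $1/2$ of $x^*$. Let $\Lambda\ge1$ be a Lipschitz constant of $f$ on the closed unit ball about $x^*$, and assume $\mu\le1/(3\Lambda)$.

(i) Let $R\ne\emptyset$. We claim that in pass $\ell$ of $\mathrm{Level}(1,\tau)$, the Newton iteration starts within $\min\{\rho,2^{-\ell}\}$ of $X(t)$ and ends within $2^{-2\nu}$ of it.

For $\ell=1$ the first assertion follows from (4). Given the first assertion, (5) shows that each step at least halves the error. The error after a step is then at most the length of that step, so either stopping rule gives the second assertion. In pass $\ell>1$ the midpoint has moved by at most $2^{1-j-\ell}$. The starting error is thus at most $2^{-2\nu}+C2^{1-j-\ell}\le\min\{\rho,2^{-\ell}\}$. This proves the claim.

The iteration stops at most one step after its error falls below $2^{-2\nu-1}$. By (5) this takes $o(\nu)$ steps, uniformly in $t$. In the Hölder case the error after $i$ steps is at most $2^{-\ell(1+\alpha/2)^i}$, so $O(1+\log(\nu/\ell))$ steps suffice. Now

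$$\sum_{\ell=1}^\nu\log(\nu/\ell)=\log(\nu^\nu/\nu!)\le\nu .$$

Hence Level 1 costs $o(\nu^2)$ evaluations in general, and $O(\nu)$ in the Hölder case or if $R=\emptyset$. Each higher level makes $\nu$ calls and $\nu$ further evaluations. This proves (i).

(ii) Put $B_i:=[0,\infty)$ for $i\in R$. Say that $x$ is *solved in coordinate $i$* if $x_i\in B_i$ and $(y-x_i)f_i^\mu(x)\ge0$ for all $y\in B_i$. If $x$ and $x'$ are both solved in coordinate $i$, then

$$(x_i-x_i')(f_i^\mu(x)-f_i^\mu(x'))\le0. \tag{6}$$

We construct inductively points $Z_m(\tau)\in Z_0(B)$ that are solved in the coordinates $R\cup\{1,\dots,m\}$ and whose remaining coordinates are $\tau$. We also show that $\mathrm{Level}(m,\tau)$ returns a point within

$$\delta_m:=2^{-\nu}\theta^{-3m}$$

of $Z_m(\tau)$, where $\theta=\mu^{2n}$. The choice of $\nu$ gives $\delta_m\le\mu$. By the claim in (i), the points formed at Level 1 are within $\delta_0$ of the corresponding $Z_0$.

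Fix $\tau$, and put $Z(s):=Z_{m-1}(s,\tau)$ and $\varphi(s):=f_m^\mu(Z(s))$. Apply Lemma 1 to $Z(s)$ and $Z(s')$ with $s>s'$. By (6), the index it provides must be $m$. Therefore

$$\|Z(s)-Z(s')\|\le(s-s')/\theta,\qquad\varphi(s)-\varphi(s')\ge\theta(s-s'). \tag{7}$$

So $\varphi$ is continuous and strictly increasing, and there is a unique $s^*\in B_m$ for which $Z(s^*)$ is solved in coordinate $m$. Set $Z_m(\tau):=Z(s^*)$.

Since $\Lambda+\mu\le1/\mu$, the value tested in (b) differs from $\varphi(s)$ by at most $\delta_{m-1}/\mu$. Put $\gamma:=\delta_{m-1}/(\mu\theta)$. If $s^*>s+\gamma$, then $\varphi(s^*)\le0$, and (7) shows that the tested value is negative. Likewise it is positive if $s^*<s-\gamma$. Hence $a-\gamma\le s^*\le b+\gamma$ throughout, and the last midpoint is within $2^{-\nu}+\gamma$ of $s^*$. By (7), the error of the returned point is at most

$$\delta_{m-1}+(2^{-\nu}+\gamma)/\theta\le3\delta_{m-1}/(\mu\theta^2)\le\delta_m .$$

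Finally, if $x(\mu)\in U$, then $x(\mu)$ and $Z_{d'}$ are both solved in every coordinate. They coincide by Lemma 1 and (6). $\square$

**Lemma 4.** *Suppose that Assumption 1 holds, and let $a\ge1$. If every solution has a regular set $R\ne N$ for which the cost in Proposition 1(i) is $O(\nu^a)$, then $\mathcal N(\varepsilon)=O(L^a)$. The same holds with $o$ in place of $O$.*

*Proof.* Finitely many of the neighbourhoods $U$ cover the compact set $\mathcal S$. Let the associated bisection processes have indices at most $i_0$. By Lemma 2(i), for every large $s$ the point $x(\mu_s)$ lies in one of these neighbourhoods.

We have $r(x(\mu))\le\mu\|x(\mu)\|$, and $r$ is locally Lipschitz. So, during its $s$th call, one of these processes evaluates a point of residual at most $C\mu_s$.

In that call $\nu=(6n^2+1)2^s$. The first $s$ calls of each of these processes thus cost $O(2^{as})$, respectively $o(2^{as})$, evaluations. Interleaving multiplies this by at most $2^{i_0+1}$. The least $s$ with $C\mu_s\le\varepsilon$ satisfies $2^s=O(L)$. $\square$

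**Theorem 1.** *Suppose that Assumption 1 holds. From any starting point, $r(x^k)$ is nonincreasing, $\operatorname{dist}(x^k,\mathcal S)\to0$, and $\mathcal N(\varepsilon)=O(L^n)$.*

*Proof.* Monotonicity follows from Step 4. Apply Lemma 4 with $R=\emptyset$ at every solution, and then Lemma 2(ii). $\square$

## 4. GLOBAL LINEAR CONVERGENCE AND THE ROLE OF THE DEFECT

**Theorem 2.** *Suppose that Assumption 1 holds and that the problem has defect $d\ge1$. From any starting point, $\mathcal N(\varepsilon)=o(L^{d+1})$. If $f'$ is locally Hölder continuous, then $\mathcal N(\varepsilon)=O(L^d)$, and there are $C,c>0$ with*

$$r(x^k)\le C\exp(-ck^{1/d})\quad\text{for all }k\ge1. \tag{8}$$

*In particular, for a locally Hölder $f'$ and $d=1$, the residual converges globally and R-linearly.*

*Proof.* A solution of defect zero would be the only solution, which is impossible since $d\ge1$. So every solution has a regular set with $1\le n-|R|\le d$. Proposition 1(i) and Lemma 4 give both bounds. Since $r(x^k)$ is nonincreasing, the second bound implies (8). $\square$

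*Remark 2.* Let $\gamma(s):=s\exp(-1/s^2)$ with $\gamma(0):=0$, and let

$$f(x):=\big(3(x_1-x_2),\ x_2-x_1+\gamma(x_2-1)\big).$$

This is a nonmonotone $P_0$-function. The only solution is $(1,1)$, and its defect is one. The Jacobian there is singular, and no Hölder error bound holds. Theorem 2 nevertheless gives a linear rate.

## 5. SUPERLINEAR CONVERGENCE

**Theorem 3.** *Suppose that Assumption 1 holds, and let $x^*\in\mathcal S$.*

(i) *If $x^*$ has defect zero, then $x^k\to x^*$ Q-superlinearly. The Q-order is at least $1+\alpha$ if $f'$ is $\alpha$-Hölder near $x^*$.*

(ii) *If $\det M_{SS}\ne0$ for at least one $S$ with $I\subset S\subset I\cup J$, then $\mathcal N(\varepsilon)=o(L)$. If also $f'$ is Hölder near $x^*$, then $\mathcal N(\varepsilon)=O(\log L)$.*

*Proof.* (i) Here $\mathcal S=\{x^*\}$, so $x^k\to x^*$ by Theorem 1. For large $k$, Step 2 is a Newton step for one of finitely many maps $G_S$ that have $x^*$ as a nonsingular zero. Thus $\|\hat x^k-x^*\|$ is $o(\|x^k-x^*\|)$, and it is $O(\|x^k-x^*\|^{1+\alpha})$ in the Hölder case. By (2) and Step 4,

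$$\|x^{k+1}-x^*\|\le Cr(x^{k+1})\le Cr(\hat x^k)=O(\|\hat x^k-x^*\|).$$

(ii) The point $x^*$ is a nonsingular zero of $G_S$. A Newton process started at a rational point close enough to $x^*$ converges to it superlinearly, and with order above one in the Hölder case. That process receives a fixed fraction of the evaluations, and $r(x)=O(\|x-x^*\|)$. $\square$

We now compare these hypotheses with those of [20]. That paper works with

$$F(u,x,y)=(u,\ \Phi(u,x,y),\ y-f(x)),\qquad\Phi_i=x_i+y_i-\sqrt{(x_i-y_i)^2+4u_i^2}.$$

Under its Assumption 2, its iterates $z^k$ are bounded and their accumulation points have the form $z^*=(0,x^*,f(x^*))$ with $x^*\in\mathcal S$.

**Proposition 2.** *Suppose that Assumption 2 of [20] holds. If $\|F'(z^k)^{-1}\|$ is bounded (Assumption 3 there), then the hypothesis of Theorem 3(ii) holds at some solution. If $F'(z^*)$ exists and is nonsingular (Assumption 4 there), then $x^*$ has defect zero.*

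*Proof.* We have $\det F'=\det(A+Bf')$, where $A=\partial\Phi/\partial x$ and $B=\partial\Phi/\partial y$ are diagonal, nonnegative and sum to $2I$. Pass to a subsequence on which $z^k$, $A$ and $B$ converge. In the limit, $A_{ii}=0$ on $I$ and $B_{ii}=0$ on $K$. Boundedness of the inverses gives

$$0\ne\det(A+BM)=\sum_{S\subset N}\ \prod_{i\notin S}A_{ii}\prod_{i\in S}B_{ii}\ \det M_{SS}.$$

Any nonzero term provides the required $S$.

If $F'(z^*)$ exists, then $J=\emptyset$, because $\Phi(0,x,y)=2\min\{x,y\}$. In that case $\det F'(z^*)=2^n\det M_{II}$. $\square$

So the hypotheses of the linear convergence theorem of [20] give $\mathcal N(\varepsilon)=o(L)$ for Algorithm 1. Its superlinear convergence theorem also assumes a quadratic Taylor remainder. With that assumption, the proof of Theorem 3(i) gives Q-order two.

## 6. OPTIMALITY OF THE RATES

A *local method* is a deterministic rule that chooses each evaluation point from the germs of $f$ at the previous points. It may use derivatives of any order and unlimited computation. Algorithm 1 and the algorithm of [20] are local methods. We define $\mathcal N(\varepsilon)$ as before.

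**Theorem 4.** *Fix a local method and a positive function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. In each case below there is a $P_0$-function $f$ on $\Re^n$ whose NCP has exactly one solution, of defect $d$, such that the stated inequality holds along a sequence $\varepsilon\to0$.*

(i) *For $1\le d\le n$ and an integer $s\ge2$: $f\in C^s$ and $\mathcal N(\varepsilon)\ge cL^d$, where $c>0$ depends only on $d$ and $s$.*

(ii) *For $1\le d\le n$: $f\in C^\infty$ and $\mathcal N(\varepsilon)\ge\omega(\varepsilon)L^d$.*

(iii) *For $0\le d<n$: $f\in C^1$ and $\mathcal N(\varepsilon)\ge\omega(\varepsilon)L^{d+1}$.*

*The solution is positive, and $f$ satisfies Assumption 2 of [20].*

We first construct maps that are hard at one accuracy. For these we control only the leading principal minors.

**Lemma 5.** *Fix $m\ge1$ and $\eta\in(0,1]$. There is an integer $Q\geq32$ with the following property. For every large integer $T$, with $H:=Q^{2^mT}$, and for every local method, there is a $C^\infty$ map $g:\Re^m\to\Re^m$ such that:*

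(a) *$g(\xi)-\xi$ is $O(H)$ and vanishes for $\|\xi\|>2H$, and the derivatives of $g$ of order $i\geq1$ are $O(H^{e_i})$;*

(b) *the leading principal minors of $g'$ are at least $2^{-m2^m}$, and $|\partial g_1/\partial\xi_1-1|\le\eta$;*

(c) *$g$ has exactly one zero $\xi^*$, $\|\xi^*\|\le H$, and $g(\xi)=\xi-\xi^*$ for $\|\xi-\xi^*\|\le H^{-2m}$;*

(d) *$\|g\|>2^{-m}$ at the first $T^m-1$ points that the method chooses for $g$.*

*The exponents $e_i\geq1$ depend only on $m$ and $i$. The implied constants and the threshold for $T$ do not depend on the method.*

*Proof.* Choose $Q\geq32$ so that both numbers $(1\pm16/Q)^{2^m}$ are within $\eta$ of $1$. Fix $C^\infty$ functions $\chi,\beta:\Re\to[0,1]$ as follows:

- $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi'|\le2$;
- $\beta=1$ on $[-1/2,1/2]$ and $\beta=0$ outside $(-3/4,3/4)$.

Write $\xi_{>k}:=(\xi_{k+1},\dots,\xi_m)$, and define $\xi_{\ge k}$ similarly.

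*Cells.* For $1\le k\le m$ put $\rho_k:=H^{-2(m-k)}$. A *cell* $C$ of level $k$ has a centre $u\in\rho_k\mathbb Z^{m-k}$ with $\|u\|\le H+m-k$, and a weight

$$\beta_C(t):=\prod_i\beta((t_i-u_i)/\rho_k).$$

Level $m$ has a single cell, of weight one. The cell is *active* at $t$ if $\|t-u\|\le3\rho_k/4$. Its *colour* $\gamma\in\{0,\dots,2^m-1\}$ is the integer whose binary digits are the parities of the entries of $u/\rho_k$. Cells of one level that are active at the same point have different colours.

Each cell carries signs $b_1,\dots,b_T\in\{\pm1\}$, to be chosen later. Define the integers

$$a_\ell:=HQ^{-\gamma T-\ell},\qquad z_\ell:=\sum_{i=1}^\ell b_ia_i\qquad(0\le\ell\le T),$$

and the function

$$\Psi_C(s):=s-\sum_{\ell=1}^Tb_\ell a_\ell\,\chi\big(8(s-z_{\ell-1})/a_{\ell-1}\big).$$

The $\ell$th summand is supported in $|s-z_{\ell-1}|\le a_{\ell-1}/4$. For $\ell>1$, the preceding cutoff equals one on this interval. It follows that:

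- $|\Psi_C'-1|\le16/Q\le1/2$;
- $\Psi_C(s)=s$ for $|s|\ge a_0/4$;
- $\Psi_C(s)=s-z_T$ for $|s-z_T|\le1/4$.

Note also that $|z_{\ell'}-z_\ell|\le a_\ell/4$ for $\ell'\geq\ell$.

*The map.* Define $h_k(s,t)$ by applying to $s$, in order of increasing colour, the maps

$$s\mapsto s+\beta_C(t)(\Psi_C(s)-s) \tag{9}$$

of the level-$k$ cells active at $t$. An inactive cell has weight zero near $t$, so $h_k$ is smooth. Now define successively

$$\Theta_k:=\prod_{i<k}\chi(2^kg_i),\qquad g_k:=\xi_k+\Theta_k\,\big(h_k(\xi_k,\xi_{>k})-\xi_k\big).$$

*Properties* (a)–(c). These hold for every choice of signs. The bounds in (a) follow from the chain rule, because each $h_k$ is locally a composition of at most $2^m$ maps (9). If $|\xi_i|>2H$, then $h_k=\xi_k$ for $k\le i$, and $\Theta_k=0$ for $k>i$. So $g(\xi)=\xi$.

Modulo the preceding rows, row $k$ of $g'$ has zeros in its first $k-1$ positions. In position $k$ it has

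$$1-\Theta_k+\Theta_k\,\partial h_k/\partial s\ge2^{-2^m}.$$

Together with $g_1=h_1$ and the choice of $Q$, this gives (b).

The equation $g=0$ is equivalent to $h_1=\dots=h_m=0$. These equations determine $\xi_m^*,\dots,\xi_1^*$ in turn. Namely, $\xi_k^*$ is the integer $z_T$ of the level-$k$ cell centred at $\xi^*_{>k}$. Within distance $H^{-2m}$ of $\xi^*$, these are the only active cells, their weights are one, and every $\Theta_k=1$. This gives (c).

*Choice of signs.* Say that $\xi$ *reaches level* $k$, for $1\le k\le m+1$, if $|g_i(\xi)|\le2^{1-k}$ for all $i<k$. If $\xi$ reaches level $k+1$, then it reaches level $k$ and $g_k(\xi)=h_k(\xi_{\ge k})$. If it does not reach level $k$, then $g_i=\xi_i$ near $\xi$ for all $i\ge k$.

We fix the signs as the method asks its queries. A cell is in *state* $\ell$ when exactly $b_1,\dots,b_\ell$ have been fixed. It is *spent* when $\ell=T$.

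For a query $\xi$, go through the levels that it reaches, and through the active cells of each level in order of colour. Call the input $s$ of the map (9) a *probe* of its cell. A probe of a cell in state $\ell<T$ is *effective* if $|s-z_\ell|\le a_\ell/2$. In that case fix $b_{\ell+1}$ so that $|s-z_{\ell+1}|\ge a_{\ell+1}$.

After each probe, either the cell is spent or $|s-z_\ell|>a_\ell/2$ for its current state $\ell$. In both cases the germ of $\Psi_C$ at $s$ is independent of the signs not yet fixed. So the next probe, and eventually the germ of $g$ at $\xi$, are determined. After $T^m-1$ queries, fix the remaining signs arbitrarily.

We record two facts.

(F1) *Two queries with effective probes of the same cell of level $k\geq2$ differ by more than $3\rho_{k-1}$ in $\xi_{\ge k}$. Each satisfies $\|\xi_{\ge k}\|\le H+m-k+1$.*

Indeed, the probe that fixes $b_\ell$ is at distance at least $a_\ell$ from $z_\ell$. All later effective probes are within $a_\ell/2$ of $z_\ell$. So the two probes differ by at least $1/2$. For the final choice of signs, the probe is a function of $\xi_{\ge k}$ with gradient $O(H/\rho_k)$. Since $\rho_{k-1}=\rho_k/H^2$, the first assertion follows for large $T$. If $|\xi_k|>H/2$, all maps (9) fix $\xi_k$ and no probe at level $k$ is effective. Since the cell is active at $\xi_{>k}$, the second assertion follows.

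(F2) *If a query reaches level $k+1$, and a level-$k$ cell has weight one at $\xi_{>k}$, then that cell is spent after the query.*

Otherwise its probe satisfies $|s-z_T|\ge a_{T-1}/4\ge8a_T$, so $|\Psi_C(s)|\ge4a_T$. All cells of larger colour fix this number. Then $|g_k(\xi)|=|h_k|\ge4$, a contradiction.

*Counting.* We claim that if a level-$k$ cell with centre $u$ is spent, then at least $T^k$ queries satisfy $\|\xi_{>k}-u\|\le\rho_k$.

A spent cell has received effective probes from $T$ different queries, which settles $k=1$. Let $k\ge2$. By (F1), each of these $T$ queries has $\xi_{\ge k}$ within $\rho_{k-1}/2$ of the centre of a level-$(k-1)$ cell. Those centres are more than $2\rho_{k-1}$ apart. By (F2), all these cells are spent. Induction gives $T$ disjoint sets of $T^{k-1}$ queries. Each query in these sets satisfies

$$\|\xi_{>k}-u\|\le\tfrac32\rho_{k-1}+\tfrac34\rho_k\le\rho_k .$$

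This proves the claim.

Thus $T^m-1$ queries do not spend the cell of level $m$. By (F2), none of them reaches level $m+1$, which is (d). $\square$

*Proof of Theorem 4.* Put $m:=d$ in cases (i) and (ii), and $m:=d+1$ in case (iii). It suffices to treat $n=m$. For $n>m$, append the components $x_i-1$, $i>m$. This preserves the defect and does not decrease residuals.

Let $W$ be obtained by orthonormalizing, in order, the rows of the Vandermonde matrix $(l^{\,i-1})_{i,l=1}^m$. Then $W$ is orthogonal. With $[k]:=\{1,\dots,k\}$, we have $\det W_{[k]S}\ne0$ whenever $|S|=k$. Let $w^T$ be its first row, and let $e$ be the vector of ones. Fix a nondecreasing $C^\infty$ function $\kappa$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/4,\infty)$.

We construct $C^\infty$ maps $f_j$ and nested ellipsoids

$$E_j=\{x:q_j(x)\le1\},\qquad q_j(x)=(x-c_j)^TA_j(x-c_j),$$

where $A_j$ is symmetric positive definite. They will have the following properties.

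(P1) $f_j'$ is a $P_0$-matrix everywhere, and $f_j(x)=x-e$ outside $E_0$.

(P2) On $E_j$, $f_j(x)=[\tau_jww^T+\lambda_j\kappa(q_j(x))A_j](x-c_j)$, with $\tau_j\ge0$ and $\lambda_j>0$.

(P3) The residual of $f_j$ has a positive infimum outside $E_j$.

(P4) The first $k_j$ points chosen for $f_j$ lie outside $E_j$ and have residual greater than $\varepsilon_j$.

Differentiating (P2) shows that $f_j'$ is symmetric positive semidefinite on $E_j$.

Start with $\tau_0:=0$ in cases (i) and (ii), and $\tau_0:=1/2$ in case (iii). Put $c_0:=e$, $A_0:=8(I-\tau_0ww^T)$, $\lambda_0:=1/8$ and $k_0:=0$. Then $E_0$ lies in the Euclidean ball of radius $1/2$ about $e$.

*The inductive step.* Drop the index $j$ from $c,A,q,\tau,\lambda$. Take $\eta:=1$ in cases (i) and (ii). In case (iii), $\eta$ will be chosen small. Then take $T$ large, with $H$ as in Lemma 5. Put

$$P:=\operatorname{diag}(p_1,\dots,p_m)\,W,\qquad p_i:=H^{2+(me_1+1)(m-i)} .$$

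Suppose that $g$ satisfies (a)–(c). For $|S|=k$, the Cauchy–Binet formula gives

$$\det(P^Tg'P)_{SS}=(p_1\cdots p_k)^2\Big[(\det W_{[k]S})^2\det g'_{[k][k]}+O(H^{-1})\Big]. \tag{10}$$

Indeed, every other term loses a factor of at least $H^{me_1+1}$, and the minors of $g'$ are $O(H^{me_1})$. By (b), $P^Tg'P$ is a $P$-matrix for large $T$.

Next we modify $g$ near its zero. Put $B:=\operatorname{diag}(\eta,1,\dots,1)$, $\delta:=\xi-\xi^*$, $\varrho^2:=\eta H^{-4m}$, and $\mathcal E:=\{\xi:\delta^TB\delta\le\varrho^2\}$. By (c), $g=\delta$ on $\mathcal E$. Define

$$\tilde g:=(I-B)\delta+\kappa(\delta^TB\delta/\varrho^2)B\delta\ \text{ on }\mathcal E,\qquad\tilde g:=g\ \text{ elsewhere}.$$

This map is smooth. On $\mathcal E$ its Jacobian is symmetric, positive semidefinite and bounded independently of $T$. Its $(1,1)$ entry is within an absolute multiple of $\eta$ of $1$.

With $\zeta:=1-\kappa(q/4)$ and a number $\vartheta>0$, set

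$$\Delta(x):=\vartheta P^T\tilde g(P(x-c))-\tau ww^T(x-c),\qquad f_{j+1}:=f_j+\zeta\Delta .$$

Thus $f_{j+1}=f_j$ outside $E_j$.

*Choice of $\vartheta$.* Let $\sigma:=s$ in case (i), $\sigma:=j+2$ in case (ii), and $\sigma:=1$ in case (iii). By (a), there is an exponent $b$, depending only on $m$ and $\sigma$, such that $p_1^2\le H^b$ and the $C^\sigma$ norm of $\zeta P^T\tilde g(P(\cdot-c))$ is $O(H^b)$. Put

$$\vartheta:=H^{-b-1}\ \text{ in cases (i), (ii)},\qquad\vartheta:=\tau/p_1^2\ \text{ in case (iii)}.$$

In all cases $\vartheta\ge H^{-b-1}$ for large $T$, and $\vartheta\to0$ as $T\to\infty$.

The set $V:=\{x:\|P(x-c)\|\le2H\}$ contains $c$ and has diameter $O(1/H)$. So $V\subset\{q<1/16\}$ for large $T$. On $V$ we have $f_{j+1}(x)=\vartheta P^T\tilde g(P(x-c))$. Off $V$,

$$\Delta(x)=G(x-c),\qquad G:=\vartheta P^TP-\tau ww^T,$$

where $G$ is positive semidefinite and tends to zero as $T\to\infty$.

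We can arrange that

$$\|f_{j+1}-f_j\|_{C^\sigma}\le2^{-j}. \tag{11}$$

In cases (i) and (ii) this is immediate for large $T$. In case (iii), $\Delta\to0$ uniformly on $E_j$ as $T\to\infty$. With $\hat D:=\operatorname{diag}(p_i/p_1)$,

$$\Delta'=\tau W^T\big(\hat D\tilde g'\hat D-\operatorname{diag}(1,0,\dots,0)\big)W .$$

By (a), (b) and the properties of $\tilde g$, this has norm at most $C_m\eta+o(1)$. So we choose $\eta\le2^{-j-2}$ small enough first, and then $T$ large.

*Verification of* (P1)–(P3). On $V$, the Jacobian of $f_{j+1}$ is a $P$-matrix by (10), or else it is positive semidefinite. On $\{q\le1/4\}\setminus V$ it equals $f_j'+G$, which is positive semidefinite. On $\{1/4\le q\le1\}$ it converges uniformly, as $T\to\infty$, to the positive definite matrix $\tau ww^T+\lambda A$. This proves (P1).

Property (P2) holds on $E_{j+1}:=\{x:P(x-c)\in\mathcal E\}\subset V$ with

$$c_{j+1}=c+P^{-1}\xi^*,\qquad A_{j+1}=P^TBP/\varrho^2,\qquad\lambda_{j+1}=\vartheta\varrho^2,\qquad\tau_{j+1}=(1-\eta)\tau .$$

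For $x\in E_j\setminus V$ and large $T$,

$$(x-c)^Tf_{j+1}(x)\ge\lambda\kappa(q)q+\zeta\vartheta\|P(x-c)\|_2^2\ge\min\{\lambda/4,\vartheta\}=\vartheta .$$

Since $\|x-c\|_2\le1$, this gives $\|f_{j+1}(x)\|_2\ge\vartheta$. For $x\in V\setminus E_{j+1}$ we have $\|f_{j+1}(x)\|_2\ge\vartheta\|g(P(x-c))\|_2$. On $E_0$ we have $x\ge e/2$, so the residual is at least $\min\{1/2,\|f_{j+1}(x)\|\}$. These estimates and (c) prove (P3).

*Choice of $g$, and* (P4). The first $k_j$ points lie outside $E_j$, so they are unchanged. Form $f_{j+1}$ temporarily with $g$ in place of $\tilde g$. Its germ at $x$ is determined by the germ of $g$ at $P(x-c)$. Hence the continuation of the given method is a local method for $g$. Choose $g$ by Lemma 5 for that method.

By (c) and (d), the next $T^m-1$ points lie outside the closed set $E_{j+1}$. Replacing $g$ by $\tilde g$ therefore changes none of the answers. The residual estimates above and (d) give (P4) for large $T$, with

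$$k_{j+1}:=k_j+T^m-1,\qquad\varepsilon_{j+1}:=H^{-b-2}.$$

Since $\log(1/\varepsilon_{j+1})=(b+2)2^mT\log Q$, we obtain

$$k_{j+1}+1\ge T^m=c'\log^m(1/\varepsilon_{j+1}),\qquad c':=[(b+2)2^m\log Q]^{-m}. \tag{12}$$

The constant $c'$ is independent of $T$. In case (i) it depends only on $d$ and $s$. In cases (ii) and (iii), take $T$ so large that $\omega(\varepsilon_{j+1})\le c'$. In all cases, also require that $\varepsilon_{j+1}$ and the diameter of $E_{j+1}$ be at most $2^{-j}$.

*The limit.* By (11), the maps $f_j$ converge to a map $f$ of the required smoothness. Its Jacobian is a $P_0$-matrix everywhere, so $f$ is a $P_0$-function. Since $f=f_j$ outside $E_j$, property (P4) gives $\mathcal N(\varepsilon_j)\ge k_j+1$. Now (12) yields the stated inequalities.

The sets $E_j$ shrink to a point $x^*>0$. We have $f(x^*)=\lim f_j(c_j)=0$, and (P3) excludes any other solution. Moreover

$$f'(x^*)=\lim f_j'(c_j)=(\lim\tau_j)\,ww^T .$$

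In cases (i) and (ii) this matrix is zero, so the defect is $m=d$. In case (iii) we have $\lim\tau_j>0$, so the matrix has rank one and a positive diagonal. The defect is then $m-1=d$.

Finally, $f(x)-x$ is bounded. So $f(te)>0$ for large $t$, which gives a strictly feasible point. If $F(u,x,y)$ stays bounded, then so do $u$, $y-x$ and $\Phi-2x$, and hence so do $x$ and $y$. These are the remaining parts of Assumption 2 of [20]. $\square$

Theorem 4 shows that the exponents in Theorems 1 and 2 cannot be lowered, and that the Hölder hypothesis in Theorem 2 cannot be omitted when $d<n$. It also shows that at defect one no local method attains an R-order above one for the residual on all $C^\infty$ problems. We have not treated randomized methods. When $M_{II}$ has a nontrivial Jordan block at zero, its corank is smaller than the defect, and we do not know whether the upper bounds hold with the corank in place of the defect.
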